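# A critical size for steady-state learning in two-layer linear and regular polynomial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a circuit that learns with noisy synapses ever settle to a steady level of performance? Estimates of optimal network size compare steady-state errors, and so presuppose that it does. We examine this for gradient steps of fixed length $\eta$ on a squared error, with independent Gaussian noise of variance $s^2$ per synapse and no decay or bounds on the weights. For a linear network with one hidden layer of any width, we find an explicit integer $d$ such that a steady state exists exactly when $\eta^2>ds^2$. The threshold is the same for every target and every nonsingular input covariance. When $\eta^2<ds^2$ the circuit ages: its time-averaged error grows in proportion to time. We determine the critical moment exponent of the stationary weights and the limit law of the ageing weights. Away from the threshold, corresponding results hold for homogeneous polynomial networks that satisfy a rank condition. Finally, in a linear network with one wide hidden layer, every gradient rule that keeps the error bounded must change the synapses almost as much as the noise does.

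## Introduction

Synapses fluctuate, and a circuit must keep learning to retain what it knows. Raman and O'Leary [1] asked how the size of a circuit affects this process. In their model, gradient plasticity of fixed magnitude competes with task-irrelevant plasticity and intrinsic synaptic noise. Redundant synapses dilute the first disturbance but add to the second. Minimising the steady-state error then gives an optimal size.

This comparison needs a steady state to exist. In a single linear layer the curvature of the error is constant, so wandering among equivalent solutions does no harm. With a hidden layer, however, the same mapping can be computed by arbitrarily large weights, which are arbitrarily sensitive to noise. A circuit might learn well, appear to settle, and then slowly deteriorate. We call this *ageing*, and ask which circuits age.

Several ingredients are known. Gradient flow conserves the imbalance between layers [2], and finite steps can reduce it [3, 4]. Arora, Li and Panigrahi [5] showed that, for small steps and negligible noise, normalised gradient descent moves towards lower curvature along a smooth manifold of minima. Ziyin and colleagues described how noise moves the conserved quantities [6]. They also found power-law stationary weights under minibatch noise, and contrasted this with continued diffusion under additive noise [7]. Diffusion along sets of minima has been studied in both smooth [8] and singular [9] settings. To our knowledge, these works do not determine when finite gradient steps can contain additive noise indefinitely.

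We answer this question for two families of networks, at arbitrary step lengths and noise levels and from every initial condition. A single number determines whether a steady state exists, how heavy its tails are, and how fast the circuit ages otherwise. We also give sufficient conditions for error growth in deep linear networks and in rectified networks with symmetric inputs.

## Results

### Modelling learning over long times

Let $w\in\mathbb R^N$ be the synaptic weights, $f(w)$ the responses of the network, and $y$ an arbitrary target. The task error is $F(w)=|f(w)-y|^2$, where matrices carry the Frobenius norm. Starting from any fixed $v_0$, noise and correction alternate:

$$
w_t=v_{t-1}+\xi_t,\qquad v_t=w_t-g(w_t),\qquad g=\eta\,\frac{\nabla F}{|\nabla F|}. \tag{1}
$$

The $\xi_t$ are independent with law $\mathcal N(0,s^2I)$, and $\eta,s>0$. We set $g=0$ at critical points. A *steady state* is a stationary probability law for $w_t$.

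In the notation of [1],

$$
\eta=T\gamma_1,\qquad s^2=T\gamma_3^2+T^2\gamma_2^2/N.
$$

Here $T$ is the interval between error signals, and $\gamma_1,\gamma_2,\gamma_3$ measure task-relevant plasticity, task-irrelevant plasticity and intrinsic noise. Equation (1) is the training rule of [1], with its two disturbances modelled as Gaussian and independent between cycles.

In both of our families, $f$ is a homogeneous polynomial map of degree $L\ge2$. Write $Z=\{w:f(w)=0\}$. We assign an integer $d$ to each network.

**Hidden-layer networks.** A linear network has $n_1$ inputs, $m$ hidden neurons and $n_2$ outputs. Its weights are $w=(A,B)$, with $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$. For a positive definite input covariance $\Sigma$, mean square error corresponds to $f=B^\top A\Sigma^{1/2}$. Here $L=2$ and $N=m(n_1+n_2)$. We put

$$
d=\begin{cases}
m|n_1-n_2|, & m\le |n_1-n_2|,\\[2pt]
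\big\lfloor \tfrac12\big(m^2+(n_1-n_2)^2\big)\big\rfloor, & |n_1-n_2|\le m\le n_1+n_2,\\[2pt]
N-2n_1n_2, & m\ge n_1+n_2.
\end{cases} \tag{2}
$$

**Regular networks.** Here $f:\mathbb R^N\to\mathbb R^r$ has $Z\ne\{0\}$, and its Jacobian has rank $r$ throughout $Z\setminus\{0\}$. We put $d=N-Lr$.

An example is a neuron storing $r<N$ patterns in synapses whose efficacy is an odd power of the fluctuating variable, so that $f_j=\sum_k u_{jk}w_k^L$. Suppose every $r$ columns of $(u_{jk})$ are independent. A nonzero point of $Z$ then has more than $r$ nonzero coordinates, which gives the rank condition.

### Steady states and ageing

We motivate the result with an informal calculation for a regular network. When the weights are large, learning holds them relatively close to $Z$. Let $x$ be their displacement from $Z$. In one cycle, the mean changes of $|w|^2$ and $|x|^2$ are roughly

$$
Ns^2+\eta^2-2\langle w,g\rangle
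\qquad\text{and}\qquad
rs^2+\eta^2-2\langle x,g\rangle.
$$

The second must average to zero, while homogeneity gives $\langle w,g\rangle\approx L\langle x,g\rangle$. This suggests that $|w|^2$ changes by $\delta s^2$ per cycle, where

$$
\boxed{\ \delta=d-(L-1)\,\eta^2/s^2.\ } \tag{3}
$$

The calculation does not apply to hidden-layer networks in general, because their set $Z$ has singularities at all scales. Nevertheless, (3) governs both families. Write $\bar F_t=t^{-1}\sum_{j=1}^t\mathbb EF(w_j)$ for the time-averaged error.

**Theorem 1.** *Consider rule (1) in a hidden-layer or regular network.*

1. *If $\delta<0$, there is a unique steady state, and the law of $w_t$ converges to it in total variation. In this state, $\mathbb E|w|^q$ is finite for $0<q<-\delta$ and infinite for $q>-\delta$.*
2. *If $\delta>0$, there is no steady state, and $|w_t|^2/(s^2t)$ converges in law to a chi-squared variable with $\delta$ degrees of freedom. Moreover, $F(w_t)\to\infty$ in probability, and $ct^{L-1}\le\bar F_t\le Ct^{L-1}$ for some constants $c,C>0$.*
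3. *The error $\bar F_t$ stays bounded if $\delta<-2(L-1)$, and tends to infinity if $\delta>-2(L-1)$.*

*A hidden-layer network also has no steady state when $\delta=0$.*

All proofs are in Methods. Part 2 shows that the weight norm of an ageing circuit grows like that of $\delta$ freely diffusing synapses. Parts 1 and 3 reveal an intermediate regime, in which a steady state exists but rare excursions make its mean error infinite.

### The critical network size

For a hidden layer with $m\ge n_1+n_2$, Theorem 1 says that a steady state exists if and only if

$$
\gamma_1^2>\Big(1-\frac{2n_1n_2}{N}\Big)\Big(\gamma_2^2+\gamma_3^2\frac NT\Big). \tag{4}
$$

The right side increases with $N$. Without task-irrelevant plasticity, the critical size is

$$
N_{\rm crit}=2n_1n_2+T\gamma_1^2/\gamma_3^2.
$$

For example, take ten inputs, ten outputs, $T=1$, $\gamma_2=0$ and $\gamma_1=30\gamma_3$. With at most 54 hidden neurons, $\bar F_t$ stays bounded. With 56 or more it grows linearly, whatever the task.

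Two further consequences concern factors that help learning over short times in [1]. First, redundancy has a cost even without intrinsic noise. If $\gamma_3=0$ and $\gamma_2>\gamma_1$, every sufficiently wide hidden-layer network ages. Second, frequent feedback can destroy the steady state. For fixed $\gamma_1,\gamma_2$ and $\gamma_3>0$, we have $\delta\to d$ as $T\to0$. Every hidden-layer network with $m\ge2$ therefore ages when $T$ is small enough.

### The plasticity required by any gradient rule

Could a variable gain or a different error signal prevent ageing more cheaply? Replace $g(w_t)$ in (1) by a step $g_t$, obtained by backpropagating an arbitrary output error signal. The signal may be random and may depend on the whole past.

**Theorem 2.** *Consider a linear network with $L\ge2$ weight layers and any three consecutive widths $n_1,m,n_2$. Let $d$ be given by (2), let $F$ be the mean square error, and let $\sigma>0$ be the least eigenvalue of the input covariance. Every such rule satisfies, for all $t$,*

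$$
\mathbb EF(w_{t+1})\ge \sigma s^{2L-2}\Big(t\,d\,s^2-\sum_{j=1}^t\mathbb E|g_j|^2-|v_0|^2\Big). \tag{5}
$$

*For the rectified network $u\mapsto B^\top(Au)_+$ with an input law symmetric under $u\mapsto-u$, the same holds with $L=2$, with $m|n_1-n_2|$ in place of $d$, and with $\sigma/4$ in place of $\sigma$.*

Bounded error in a hidden-layer network thus requires a long-run mean square step of at least $ds^2$. By Theorem 1, any fixed $\eta^2>(d+2)s^2$ keeps $\bar F_t$ bounded. The simple rule (1) is therefore within $2s^2$ of the best gradient rule.

For $m\ge n_1+n_2$, the required plasticity is at least a fraction $1-2n_1n_2/N$ of the total noise $Ns^2$. Raman and O'Leary [10] argued, by a local analysis, that optimal compensatory plasticity is no larger than the fluctuations, and often smaller. Equation (5) constrains it from the other side. In a wide linear hidden layer, gradient plasticity much smaller than the fluctuations cannot maintain a memory indefinitely.

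## Discussion

Equation (3) describes a competition. Redundancy gives the weights room to spread towards large, sensitive configurations. Finite corrections overshoot, and overshooting draws the weights back. Overshoot limits precision within a cycle, but over long times it is what keeps a hidden-layer network with $d>0$ from ageing.

The integer in (2) has a counterpart in statistics. It equals $N-4\lambda$, where $\lambda$ is the learning coefficient that Aoyagi and Watanabe [11] computed for reduced rank regression with a zero target. Our proof does not use this identity.

The results assume unbounded weights without decay. They show when some further mechanism, such as homeostatic scaling, becomes necessary. They do not cover the sigmoidal networks simulated in [1], and for rectified and deeper linear networks we have proved only the lower bound (5). We have also left open the equality cases not listed in Theorem 1.

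## 1 Methods

We trap $|v_t|^2$ between two functions whose mean increments we can control, and then study their powers. This last step follows Lamperti's approach to near-critical Markov chains [12]. The use of functions that are almost invariant under gradient flow is familiar from [5, 8].

### 1.1 Basic estimates

Write one cycle as $v\mapsto w=v+\xi\mapsto v'=w-g(w)$, and put $\mathcal Gh(v)=\mathbb Eh(v')-h(v)$. The notation $v\rightsquigarrow\omega$ refers to a sequence with $|v|\to\infty$ and $v/|v|\to\omega$. By compactness, it suffices to check bounds at infinity along such sequences. Positive constants $c,C$ may change between lines. A constant multiplying a small parameter does not depend on that parameter.

At a point $w$, let $J$ be the Jacobian of $f$, and set

$$
\rho=|w|,\quad S=1+\rho^2,\quad e=f-y,\quad \Gamma=|\nabla F|,\quad \theta=|f|/\rho^L,\quad z=\langle w,g\rangle.
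$$

The function $\theta$ is bounded. The set $\{\Gamma=0\}$ is null, and we ignore it.

**The radial step.** Euler's identity $Jw=Lf$ gives

$$
z=2L\eta\langle f,e\rangle/\Gamma,\qquad |J^\top f|\ge L\theta^2\rho^{2L-1}. \tag{6}
$$

If $F>4|y|^2$, then $\langle f,e\rangle\ge F/2$, and so

$$
L\eta F/\Gamma\le z\le\eta\rho. \tag{7}
$$

In a regular network, $JJ^\top\succeq c\rho^{2L-2}I$ for small $\theta$. Using (6) and (7) for the remaining $\theta$, we obtain for large $\rho$

$$
|J^\top f|\ge c\theta\rho^{2L-1},\qquad \Gamma\ge c\rho^{L-1}|e|,\qquad |z|\le C\theta\rho. \tag{8}
$$

In a hidden-layer network,

$$
g=(BK,AK^\top),\qquad K=2\eta\,e\,\Sigma^{1/2}/\Gamma. \tag{9}
$$

Choose orthonormal input and output bases in which the columns $A_j$ are orthogonal, and likewise the columns $B_k$. With $M=B^\top A$, we have $z=2\langle M,K\rangle$ and

$$
\eta^2=\sum_{k,j}(|A_j|^2+|B_k|^2)K_{kj}^2\ge2\sum_{k,j}|M_{kj}|K_{kj}^2.
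$$

Cauchy–Schwarz gives $z^2\le2\eta^2\sum|M_{kj}|\le C|f|$.

In both families, therefore, $|z|\le C|f|^{1/L}=C\theta^{1/L}\rho$ for large $\rho$. Together with (7), this shows that $z\ge-C$ everywhere. Since $|v'|^2=|w|^2-2z+\eta^2\le|v+\xi|^2+C$, we get

$$
\mathcal GS^p\le C_pS^{p-1}\qquad(p\ge1). \tag{10}
$$

**Fresh noise.** Among polynomials $P$ of bounded degree with some coefficient of modulus at least one, $\mathbb P(|P(\xi)|\le\mu)\to0$ uniformly as $\mu\to0$. This follows by normalising the coefficients and using compactness, because a nonzero polynomial has a null zero set.

In both families $J$ vanishes only at the origin, so some $|\partial_jf(v)|$ is at least $c|v|^{L-1}$. Hence, uniformly in $v\neq0$,

$$
\mathbb P\big(F(w)\le\mu|v|^{2L-2}\big)\to0\ \text{ as }\mu\to0,\qquad \mathbb EF(w)\ge c|v|^{2L-2}. \tag{11}
$$

In a hidden-layer network, $\partial_j^2F=2|\partial_jf|^2$. Applying the same argument to $\partial_jF$ gives

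$$
\lim_{\mu\to0}\ \limsup_{|v|\to\infty}\ \mathbb P\big(\Gamma(w)<\mu|w|^2\big)=0. \tag{12}
$$

**Homogeneous functions.** Let $U$ be homogeneous of degree two and $C^2$ away from the origin. Its Hessian is bounded, so

$$
U(v')-U(v)=\langle\nabla U(v),\xi\rangle-\langle\nabla U(w),g\rangle+\mathcal R,\qquad |\mathcal R|\le C(1+|\xi|^2). \tag{13}
$$

As $v\rightsquigarrow\omega$, dominated convergence gives

$$
\mathbb E\mathcal R=\tfrac12s^2\Delta U(\omega)+\tfrac12\mathbb E\langle g,\nabla^2U(\omega)g\rangle+o(1).
$$

We will use $Y=\theta^3\rho^2$, which vanishes on $Z$ together with its first two derivatives. Its gradient is

$$
\nabla Y=\theta\rho^{2-2L}\big[\,3J^\top f-(3L-2)|f|^2w/\rho^2\,\big].
$$

By (6), the second vector in the brackets has length at most $(3-2/L)|J^\top f|$. Also, $\langle J^\top f,g\rangle\ge\eta|J^\top f|-C\rho^{L-1}$. For large $\rho$, it follows that

$$
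\langle\nabla Y,g\rangle+C/\rho\ \ge\
\begin{cases}c\theta^3\rho&\text{in both families},\\ c\theta^2\rho&\text{in a regular network}.\end{cases} \tag{14}
$$

By (13) and Fatou's lemma, $\limsup\mathcal GY\le0$ if $\omega\in Z$, and $\mathcal GY\to-\infty$ otherwise.

### 1.2 Two comparison functions

**Proposition 3.** *Both families have the following properties.*

**(U)** *For each $\varepsilon\in(0,1)$ there is a function $U\ge\rho^2$, homogeneous of degree two and $C^2$ away from the origin, such that as $v\rightsquigarrow\omega$:*

- *if $\omega\notin Z$, then $\mathcal GU\to-\infty$;*
- *if $\omega\in Z$, then $\limsup\mathcal GU\le\delta s^2+\varepsilon$ and $|\nabla U(\omega)-2\omega|\le\varepsilon$.*

**(V)** *There is a continuous function $V\le\rho^2$, homogeneous of degree two and positive somewhere, with $V(v')-V(v)=\ell+R$. Here $\ell$ is a centred Gaussian variable and $R\ge-C(1+|\xi|^2)$. As $v\rightsquigarrow\omega$:*

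- *$\liminf\mathbb ER\ge\delta s^2$;*
- *either $\mathbb ER\to\infty$, or $\operatorname{Var}\ell\ge(4s^2-o(1))V(v)$.*

*Proof for regular networks.* Put

$$
M=\big(JJ^\top+\rho^{-2}|f|^2I\big)^{-1},\qquad U_0=\rho^2-L\langle f,Mf\rangle.
$$

The matrix $M$ is smooth away from the origin, is homogeneous of degree $2-2L$, and satisfies $MJJ^\top=I+O(\theta^2)$. Since $Jg=2\eta JJ^\top e/\Gamma$, equations (6) and (8) give

$$
\langle\nabla U_0,g\rangle=2z-2L\langle f,MJg\rangle+O(\theta^2\rho)=O(\theta^2\rho).
$$

By (14), a sufficiently large $\beta$ makes $\pm\langle\nabla(U_0\pm\beta Y),g\rangle\ge\theta^2\rho-C/\rho$ for large $\rho$.

At a unit vector $\omega\in Z$, we have $U_0=1$, $\nabla U_0=2\omega$ and $\nabla^2U_0=2(I-L\Pi)$. Here $\Pi$ is the rank $r$ projection onto the range of $J(\omega)^\top$. The step $g$ lies in the range of $J(w)^\top$, so $|\Pi g|\to\eta$ as $v\rightsquigarrow\omega$. For $U_0\pm\beta Y$, the remainder in (13) therefore satisfies

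$$
\mathbb E\mathcal R\to(N-Lr)s^2-(L-1)\eta^2=\delta s^2.
$$

Equation (13) and Fatou's lemma now give (V), with $V=U_0-\beta Y$ and $\ell=\langle\nabla V(v),\xi\rangle$. Together with (10), they give (U) for $U=U_0+\alpha\rho^2+\beta Y$ and small $\alpha>0$. Increasing $\beta$ ensures $U\ge\rho^2$, by compactness of the unit sphere. ∎

### 1.3 The lower function for a hidden layer

Define the imbalance $D(w)=AA^\top-BB^\top$, which gradient flow conserves [2]. For any step of the form $g=(BK,AK^\top)$, the cross terms cancel:

$$
D(w-g)=D(w)+D(g). \tag{15}
$$

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $D$, with orthonormal eigenvectors $u_a$. At most $n_1$ are positive and at most $n_2$ are negative. Put

$$
q_a=|A^\top u_a|^2+|B^\top u_a|^2\ge|\lambda_a|.
$$

Equality holds on $Z$, where $A$ and $B$ have orthogonal ranges. Write $D(w+\tau h)=D+\tau\dot D+\tau^2D(h)$. For a standard Gaussian $h$, in this eigenbasis,

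$$
\mathbb ED(h)=(n_1-n_2)I,\qquad \mathbb E\dot D_{ab}^2=q_a+q_b\ \ (a\ne b),\qquad \mathbb E\dot D_{aa}^2=4q_a. \tag{16}
$$

For $1\le a\le m$, define $\nu_a=m+n_1-n_2+1-2a$ and

$$
I_+=\{a\le n_1:\nu_a\ge0\},\qquad I_-=\{a>m-n_2:\nu_a<0\}.
$$

These are disjoint initial and final segments of $\{1,\dots,m\}$. They have sizes $n_1$ and $n_2$ if $m\ge n_1+n_2$, and cover all indices otherwise. Summing arithmetic progressions shows that (2) is equivalent to

$$
d=\sum_{a\in I_+\cup I_-}|\nu_a|. \tag{17}
$$

*Proof of (V).* Take

$$
V=\sum_{a\in I_+}\lambda_a-\sum_{a\in I_-}\lambda_a=\max_Q\operatorname{Tr}(QD).
$$

The maximum is over symmetric $Q$ with $|I_+|$ eigenvalues equal to $1$, $|I_-|$ equal to $-1$, and the rest zero. Since $|\operatorname{Tr}(QD(h))|\le|h|^2$, we have $|V|\le\rho^2$, and $V+\rho^2$ is a maximum of convex quadratics. A suitable $D$ of rank one makes $V$ positive.

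On an open set of full measure, $D$ has simple spectrum if $m\le n_1+n_2$, and has exactly $n_1$ positive and $n_2$ negative eigenvalues otherwise. Both sums defining $V$ are smooth there. With $k=|I_+|$, second-order eigenvalue perturbation and (16) give

$$
\tfrac12\Delta\sum_{a\le k}\lambda_a
=k(n_1-n_2)+\sum_{a\le k<b}\frac{q_a+q_b}{\lambda_a-\lambda_b}
\ \ge\ k(n_1-n_2)+k(m-k)=\sum_{a\le k}\nu_a.
$$

Exchanging $A$ and $B$ treats the other sum. Thus $\Delta V\ge2d$ on this open set.

Convexity of $V+\rho^2$ implies that the distribution $\Delta V$ is a measure with nonnegative singular part. Hence $V-d\rho^2/N$ is subharmonic on all of $\mathbb R^N$. Using also (15), we obtain everywhere

$$
\mathbb EV(v+\xi)\ge V(v)+ds^2,\qquad V(w-g)\ge V(w)-|g|^2. \tag{18}
$$

Choose a maximising $Q$ at $v=(A,B)$, and set $\ell=2\langle(QA,-QB),\xi\rangle$. Then $V(v+\xi)\ge V(v)+\ell-|\xi|^2$, so $R\ge-|\xi|^2-\eta^2$. Finally, for every $v$,

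$$
\mathbb ER\ge\delta s^2,\qquad \operatorname{Var}\ell=4s^2\sum_{a\in I_+\cup I_-}q_a\ge4s^2V(v).\qquad∎
$$

*Proof of Theorem 2.* The output depends on two adjacent linear layers only through $B^\top A$. Their backpropagated update therefore has the form $(BK,AK^\top)$. Summing (18) shows that $\mathbb E|v_t|^2$ is at least the bracket in (5).

Now expand the product of the $L$ perturbed weight matrices. Terms with different sets of noise factors are orthogonal in mean square. The term that keeps a layer $W$ and takes noise in all other layers contributes at least $\sigma s^{2L-2}|W|^2$ to the error. Hence $\mathbb EF(v+\xi)\ge\sigma s^{2L-2}|v|^2$, which proves (5).

For the rectified network, backpropagation satisfies $\langle A,g_A\rangle=\langle B,g_B\rangle$. So (18) holds for $V=\operatorname{sign}(n_1-n_2)\operatorname{Tr}D$, with $m|n_1-n_2|$ in place of $d$. The odd part of the output is $\frac12B^\top Au$. Odd and even functions are orthogonal under a symmetric input law, so the same expansion gives $\mathbb EF(v+\xi)\ge\frac14\sigma s^2|v|^2$. ∎

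### 1.4 The upper function for a hidden layer

We smooth $\sum|\lambda_a|$ using the device of Yamada and Watanabe [13]. The resulting bound is uniform over $Z$, including its singular points.

*Proof of (U).* Fix $\alpha\in(0,1)$. Choose $\mu\in(0,1)$ so that the $\limsup$ in (12) is at most $\alpha$, and put $\zeta=\alpha^2\mu$. Since $\int_0^\zeta dx/x=\infty$, there is a smooth, even, convex $\phi$ with

$$
\phi(x)=|x|\ \text{ for }|x|\ge\zeta,\qquad |x|\phi''(x)\le\zeta\ \text{ for all }x.
$$

It satisfies $\phi\ge|x|$, $|\phi'|\le1$ and $0\le\phi-x\phi'\le\zeta$. Set

$$
\Psi(D,x)=x\operatorname{Tr}\phi(D/x),\qquad U_0=\Psi(D,\rho^2),\qquad U_1=U_0+\alpha\rho^2.
$$

Note that $0\le\partial_x\Psi\le m\zeta$. At a unit vector $\omega=(A_*,B_*)\in Z$, orthogonality of the ranges gives

$$
\phi'(D)=\phi'(A_*A_*^\top)-\phi'(B_*B_*^\top). \tag{19}
$$

At such a point, $U_0\ge\sum|\lambda_a|=1$ and

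$$
\nabla U_0=2\big(\phi'(D)A_*,-\phi'(D)B_*\big)+O(\zeta)=2\omega+O(\sqrt\zeta).
$$

**The noise step.** Let $\phi_{ab}$ be the divided difference of $\phi'$ at $\lambda_a,\lambda_b$. The second derivative of $\Psi$ at $(D,1)$ in direction $(\dot D,\dot x)$ is $\sum_{a,b}\phi_{ab}(\dot D-\dot xD)_{ab}^2$. For $\dot x=2\langle\omega,h\rangle$, the diagonal entries have mean square $4q_a-4\lambda_a^2$. Using (16) and $q_a=|\lambda_a|$, we find

$$
\tfrac12\Delta U_0(\omega)\le(n_1-n_2)\sum_a\phi'(\lambda_a)+\sum_{a<b}\phi_{ab}\big(|\lambda_a|+|\lambda_b|\big)+C\zeta.
$$

For $a<b$, we have $|\lambda_a|+|\lambda_b|=\lambda_a-\lambda_b+2\min_{x\in[\lambda_b,\lambda_a]}|x|$. By the mean value theorem, each term of the second sum is at most $\phi'(\lambda_a)-\phi'(\lambda_b)+2\zeta$. Therefore

$$
\tfrac12\Delta U_0(\omega)\le\sum_a\nu_a\phi'(\lambda_a)+C\zeta\le d+C\zeta. \tag{20}
$$

The last step uses (17), since a term can be positive only if $a\in I_+\cup I_-$.

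**The gradient step.** Change the first argument of $\Psi$ using (15), and then the second using $z\ge-C$. As $\rho\to\infty$,

$$
U_1(w-g)-U_1(w)\le X-2\alpha z+C\alpha+o(1),\qquad X=\operatorname{Tr}\big[\phi'(D/\rho^2)D(g)\big]\le\eta^2. \tag{21}
$$

In particular, $\mathcal GU_1$ is bounded above everywhere. Now let $v\rightsquigarrow\omega\in Z$. We claim that on the event $\Gamma\ge\mu\rho^2$, the increment in (21) is at most $-\eta^2+C\alpha+o(1)$.

This is immediate if $z>\eta^2/\alpha$. Otherwise $F/\Gamma\le C/\alpha$ for large $\rho$, either by (7) or because $F\le4|y|^2$. By (9), the matrix $K_*=\rho K$ then satisfies

$$
|K_*|^2\le C\,\frac{F}{\Gamma}\,\frac{\rho^2}{\Gamma}\le\frac{C}{\alpha\mu}.
$$

Hence $g=(B_*K_*,A_*K_*^\top)+o(1)$. Equation (19) and the inequality $x\phi'(x)\ge x-\zeta$ for $x\ge0$ give

$$
X\le-|B_*K_*|^2-|A_*K_*^\top|^2+2\zeta|K_*|^2+o(1)\le-\eta^2+C\alpha+o(1).
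$$

This proves the claim.

The complementary event has probability at most $\alpha+o(1)$, and on it (21) gives the bound $\eta^2+C\alpha+o(1)$. Combining these bounds with (20) and Fatou's lemma,

$$
\limsup\mathcal GU_1\le ds^2-\eta^2+C\alpha.
$$

Finally, take $U=U_1+\beta Y$, with $\alpha$ small and then $\beta>0$ large enough that $U\ge\rho^2$. The properties of $Y$ in Section 1.1 give (U). ∎

### 1.5 Proof of Theorem 1

**Powers of the comparison functions.** For real $p\ge1$, put $\kappa_p=ps^2(\delta+2p-2)$. We show that

$$
\mathcal GU^p\le(\kappa_p+C_p\varepsilon)U^{p-1}\quad\text{for large }|v|, \tag{22}
$$

$$
\mathcal GV_+^p\ge(\kappa_p-o(1))V^{p-1}\quad\text{as }V(v)\to\infty. \tag{23}
$$

Let $\Theta=U(v')-U(v)$ and $h=\xi-g$. Then $|\Theta|\le C(|v|+|h|)|h|$. Taylor's formula and the Gaussian tails give

$$
\mathcal GU^p=pU^{p-1}\Big[\mathcal GU+\frac{p-1}{2}\,\frac{\mathbb E\Theta^2}{U}+o(1)\Big],
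$$

with $\mathbb E\Theta^2/U$ bounded. If $\omega\notin Z$, the bracket tends to $-\infty$. If $\omega\in Z$, then $\langle\omega,g\rangle\to0$, because $|z|/\rho\le C\theta^{1/L}$. The gradient condition in (U) then gives $\limsup\mathbb E\Theta^2/U\le4s^2+C\varepsilon$. This proves (22).

For (23), write $x=V(v)$ and fix a small $\alpha>0$. Define $H$ by $H(0)=H'(0)=0$ and $H''=\mathbf 1_{[-\alpha x,\alpha x]}$. Comparing second derivatives gives, for all real $u$,

$$
(x+u)_+^p\ge x^p+px^{p-1}u+p(p-1)(1-\alpha)^px^{p-2}H(u).
$$

Since $H$ is $\alpha x$-Lipschitz, taking $u=\ell+R$ yields

$$
\frac{\mathcal GV_+^p}{px^{p-1}}\ge\mathbb ER-(p-1)\alpha\,\mathbb E|R|+(p-1)(1-\alpha)^p\,\frac{\mathbb EH(\ell)}{x}.
$$

By (V), $\mathbb E|R|\le\mathbb ER+C$. If $\mathbb ER\to\infty$, the right side diverges. Otherwise $\liminf\mathbb EH(\ell)/x\ge2s^2$, because $\mathbb EH(\ell)$ increases with the variance of $\ell$ and $\alpha x\gg\sqrt x$. Letting $\alpha\to0$ proves (23).

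**Existence and finite moments.** The transition laws of $v_t$ are mutually equivalent. Those starting in a given ball all dominate one nonzero measure. The chain is therefore irreducible and aperiodic, and balls are small sets.

For such a chain we use the following result [14, Theorem 14.0.1]. Suppose $W\ge0$ is finite, $h\ge1$, and $\mathcal GW\le-h+C\mathbf 1_{\rm ball}$. Then there is a unique stationary law $\pi$, and $\pi(h)<\infty$. From every starting point, the laws converge to $\pi$ in total variation weighted by $h$.

If $\kappa_p<0$, then (22) with small $\varepsilon$ gives this condition, with $h=S^{p-1}$ and $W$ a multiple of $U^p$. Taking $q=2p-2$ proves the existence, convergence and finite moments in part 1. They transfer to $w_{t+1}=v_t+\xi_{t+1}$.

**Nonexistence and infinite moments.** We claim:

$$
\text{if }\kappa_p>0,\text{ no stationary law }\pi\text{ of }v_t\text{ has }\pi(S^{p-1})<\infty. \tag{24}
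$$

For large $b$, the function $W=\max(V,b)^p$ has $\mathcal GW>0$ everywhere. Where $V\ge b$, this follows from (23). Elsewhere $W$ takes its minimum value, and $V(v')>b$ has positive probability.

Suppose such a $\pi$ exists. Start from $\pi$ conditioned on a ball of mass at least $1/2$, so that every later law is at most $2\pi$. Choose $c>0$ with $\pi(\mathcal GW<2c)\le1/4$. Then $\mathbb E\,\mathcal GW(v_t)\ge c$ for all $t$, so $S_t=S(v_t)$ satisfies $\mathbb ES_t^p\ge ct-b^p$.

On the other hand, (10) gives $\mathbb ES_t^p\le Ct$ and then $\mathbb ES_t^{p+1}\le Ct^2$. For any $a>0$, Cauchy–Schwarz yields

$$
\mathbb ES_t^p\le a^p+Ct\,\pi\big(S^{p-1}\mathbf 1_{S>a}\big)^{1/2}.
$$

Thus $\mathbb ES_t^p=o(t)$, a contradiction. This proves (24) and completes part 1. Taking $p=1$ excludes a steady state when $\delta>0$.

For a hidden layer with $\delta=0$, equation (18) gives $\mathcal GV\ge0$ everywhere. Both $V(v')<b$ and $V(v')>b$ have positive probability, so again $\mathcal G\max(V,b)>0$. The same contradiction applies.

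**The limit law.** The transition operator of $v_t$ preserves the continuous functions vanishing at infinity, because it involves a Gaussian convolution. Every vague limit of the time-averaged laws is therefore invariant. If $\delta>0$ this limit must be zero, so the expected time spent in any ball up to time $t$ is $o(t)$.

Proposition 3 now gives

$$
\mathbb EU(v_t)\le(\kappa_1+\varepsilon+o(1))t,\qquad \mathbb EV_+(v_t)\ge(\kappa_1-o(1))t.
$$

For integers $p\ge2$, the following bounds hold everywhere:

$$
\mathcal GU^p\le(\kappa_p+C_p\varepsilon)U^{p-1}+C_{p,\varepsilon},\qquad
\mathcal GV_+^p\ge(\kappa_p-\varepsilon)V_+^{p-1}-C_{p,\varepsilon}.
$$

They follow from (22) and (23). Where $V_+$ is bounded, we also use $\mathcal GV_+^p\ge pV_+^{p-1}\mathcal GV\ge-C$.

Sum over time, induct on $p$, and let $\varepsilon\to0$. Since $V_+\le\rho^2\le U$, we obtain

$$
\frac{\mathbb E|v_t|^{2p}}{(s^2t)^p}\longrightarrow\delta(\delta+2)\cdots(\delta+2p-2).
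$$

These moments determine the chi-squared law with $\delta$ degrees of freedom. As $|w_t-v_t|\le\eta$, the same limit holds for $w_t$. By (11), $F(w_t)\to\infty$ in probability and $\bar F_t\ge ct^{L-1}$.

**The mean error.** It remains to bound the error above in terms of the weights. Put

$$
W=\beta^2S^L+F^2S^{1-L}.
$$

When $F>4|y|^2$, equation (7) gives $Fz/S\le\eta\Gamma/L$. Hence

$$
\begin{aligned}
\langle\nabla W,g\rangle
&=2L\beta^2S^{L-1}z+2FS^{1-L}\big(\eta\Gamma-(L-1)Fz/S\big)\\
&\ge cF\big(\beta^2S^{L-1}/\Gamma+\Gamma/S^{L-1}\big)\ \ge\ 2c\beta F.
\end{aligned}
$$

When $F\le4|y|^2$, we have $|z|\le C$, so $\langle\nabla W,g\rangle\ge-C_\beta S^{L-1}$.

The Hessian of $F^2S^{1-L}$ has norm at most $CF$, because $F\le CS^L$, $\Gamma^2\le CFS^{L-1}$ and $|\nabla^2F|\le CS^{L-1}$. Also,

$$
F(w+h)\le2F(w)+CS^{L-1}(1+|h|)^{2L}.
$$

For large $\beta$, Taylor's formula therefore gives

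$$
\mathbb EW(w-g+\xi)-W(w)\le-F(w)+C_\beta S^{L-1}.
$$

Summing along the chain $w_t$,

$$
\bar F_t\le\frac Ct\sum_{j=1}^t\mathbb ES(w_j)^{L-1}.
$$

By (10), this is at most $Ct^{L-1}$, which completes part 2. If $\delta<-2(L-1)$, then $\kappa_L<0$, and the weighted convergence above makes the right side bounded.

Finally, let $\delta>-2(L-1)$, and suppose that $\bar F_t$ is bounded along a subsequence. By (11), the corresponding time-averaged laws have bounded moments of order $2L-2$. They have a limit point that is a stationary probability law with $\pi(S^{L-1})<\infty$. Since $\kappa_L>0$, this contradicts (24) and proves part 3. ∎

## References

1. Raman DV, O'Leary T (2018) Fundamental bounds on learning performance in neural circuits. arXiv:1812.11758.
2. Du SS, Hu W, Lee JD (2018) Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *Advances in Neural Information Processing Systems* 31.
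3. Wang Y, Chen M, Zhao T, Tao M (2022) Large learning rate tames homogeneity: convergence and balancing effect. *International Conference on Learning Representations*.
4. Hofmann T (2026) The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993.
5. Arora S, Li Z, Panigrahi A (2022) Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.
6. Ziyin L, Wang M, Li H, Wu L (2024) Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.
7. Ziyin L, Li H, Ueda M (2023) Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671.
8. Katzenberger GS (1991) Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability* 19:1587–1628.
9. Larsson M (2026) Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
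10. Raman DV, O'Leary T (2021) Optimal plasticity for memory maintenance during ongoing synaptic change. *eLife* 10:e62912.
11. Aoyagi M, Watanabe S (2005) Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18:924–933.
12. Lamperti J (1962) A new class of probability limit theorems. *Journal of Mathematics and Mechanics* 11:749–772.
13. Yamada T, Watanabe S (1971) On the uniqueness of solutions of stochastic differential equations. *Journal of Mathematics of Kyoto University* 11:155–167.
14. Meyn S, Tweedie RL (2009) *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.
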